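# COORDINATES ARE ENOUGH UNTIL MEMORY IS QUADRATIC: THE EXACT LABEL VALUE OF FINITE HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector facing new conditions needs fewer labels if it has kept the right summary of its past. A recent theorem shows this for one Gaussian family in dimension 1024. There, 20,480 historical observations and two current labels reach AUROC 0.75, whereas the exact past decision rules need at least 202 labels. The theorem leaves open how many labels history can save, and whether another summary would save more. We answer both questions for Gaussian worlds that share a hidden space of fixed dimension, with arbitrary means and covariances on that space. When sample sizes are proportional to the dimension $d$, one matrix equation gives the limiting minimax AUROC over all learners, with or without the past rules. We then prove a *memory plateau*: one learned coordinate per hidden dimension is asymptotically as good as any summary of $o(d^2)$ bits. Quadratic memory can be strictly better. For the original family, we obtain the exact limiting label requirement at every target and history size. In dimension 1024, 308 historical observations and no current labels reach AUROC 0.75, while the rules alone need at least 300 labels.

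## 1 INTRODUCTION

Forensic detectors must adapt as generators and processing pipelines change. Verified labels are expensive, so a detector should reuse what it has already seen. It must also decide what to store before the next labeled batch arrives.

Anonymous (2027, Proposition 1) shows that storing optimal past decisions can be a poor choice. In that Gaussian construction, the historical posteriors omit the direction that separates the current classes, and a coordinate estimated from historical observations recovers it. The result compares one estimator with one restricted memory. It gives no converse for learners that use historical observations. As its authors note, the lower bound also does not extend to weights fitted on finite samples.

We ask for the full tradeoff. How many current labels does the best learner need after a given amount of history? How much of that history must be stored? *We allow arbitrary summaries and arbitrary nonlinear scores.*

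Both answers come from a fixed-point equation for a $k\times k$ matrix, where $k$ is the hidden dimension. With unrestricted memory, historical and current observations enter this equation together. With subquadratic memory, the equation is first solved for history alone, and only that solution passes to the current problem.

Our contributions are as follows.

- **Exact value of history.** We determine the limiting minimax AUROC for any finite collection of Gaussian worlds on a shared hidden space, with or without exact past rules (Theorem 1).
- **What to retain.** We prove that $k$ coordinates are optimal among all memories of $o(d^2)$ bits. This covers fitted weights, sketches and replay buffers of that size (Theorem 2).
- **The original separation.** We compute four exact label requirements for the family of Anonymous (2027) and improve all three of its sample counts at $d=1024$ (Section 3.3).

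## 2 RELATED WORK

**Shared representations and Gaussian transfer.** Tripuraneni et al. (2021) give rates for learning a shared linear representation. Exact Bayes risks for isotropic Gaussian mixtures were obtained by Lelarge & Miolane (2019) and, through a cavity argument for several tasks, by Nguyen & Couillet (2023). Zhang et al. (2026) allow different spiked covariances across domains. They assume separated spikes and optimize over weighted combinations of discriminant directions. We optimize over all learners and need no spike separation.

**Low-rank inference.** Miolane (2017) and Reeves (2020) give variational formulas for the information in a low-rank signal plus independent Gaussian noise. Our observations have this form when every covariance dominates the identity. The family of Anonymous (2027) does not, since it has the eigenvalue $(3-\sqrt5)/2<1$. Du et al. (2026) and Yang et al. (2026) establish sharp thresholds in related multi-view models.

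Our estimator is a linear form of approximate message passing (Donoho et al., 2009), analyzed by Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). The converse adapts the area argument of Deshpande et al. (2015) and Barbier et al. (2017). Like Reeves & Pfister (2019), we track the information added by further observations.

**Memory lower bounds.** Quadratic memory barriers are known in streaming linear problems (Dagan et al., 2019; Sharan et al., 2019). OpenAI (2026) bounds the information in a message of $o(d^2)$ bits formed from exact Gaussian measurements, up to constant factors. Chen et al. (2022) prove memory lower bounds for continual learning. Theorem 2 needs the exact leading constant of the information in a subquadratic message, which Proposition 5 supplies for our model.

## 3 LEARNING FROM HISTORY WITH LIMITED MEMORY

### 3.1 Gaussian Worlds and Learning Objective

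**A shared hidden space.** Fix $k$ and finitely many worlds $j=0,\dots,J$. World $0$ is current and the others are historical. World $j$ has a mean $m_j\in\mathbb R^k$ and a $k\times k$ covariance $\Sigma_j\succ0$. Put $\Delta_j=\Sigma_j-I$. For $M\in\mathbb R^{d\times k}$ with $\|M\|_{\rm op}\le1$, define

$$\mathsf P_{j,M}=\mathcal N\big(Mm_j,\;I_d+M\Delta_jM^\top\big).\tag{1}$$

The unknown parameter is a frame $V\in\mathbb R^{d\times k}$ with $V^\top V=I$. An observation $X$ from world $j$ with label $y=\pm1$ satisfies $yX\sim\mathsf P_{j,V}$. We work with the signed observations $z=yX$.

World $j$ supplies $n_j$ independent observations, with $n_j/d\to\alpha_j\in[0,\infty)$. We call $\alpha_j$ its *weight*. The learner knows the pairs $(m_j,\Sigma_j)$ and the world of each observation. The *value* of a learning protocol is

$$\sup_{\text{learners}}\ \inf_V\ \mathbb E\,\mathrm{AUC}_V(\widehat f),$$

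where $\mathrm{AUC}_V$ is population AUROC in the current world. Learners may be randomized, and scores may be any measurable functions.

**Retaining rules.** The exact log-odds of world $j$ are $2x^\top V\Sigma_j^{-1}m_j$. Knowing all past rules is therefore the same as knowing $VP_R$, where $P_R$ projects onto $R=\operatorname{span}\{\Sigma_j^{-1}m_j:j\ge1\}$. For any subspace $R\subseteq\mathbb R^k$, let $\mathcal A_d(R)$ be the value when the learner receives $VP_R$ and all observations. Taking $R=\{0\}$ removes the rules. Taking $n_j=0$ for $j\ge1$ removes the historical observations.

**Retaining bits.** A $b$-bit learner maps the historical sample to one of $2^b$ values. Its score depends only on that value and the current sample. Computation is unrestricted, and the two stages may share randomness. We write $\mathcal A_{d,b}$ for its value.

**Coverage.** Let $\mathcal K$ be the smallest subspace containing $R$ such that $m_j\in\mathcal K$ and $\Sigma_j\mathcal K\subseteq\mathcal K$ whenever $\alpha_j>0$. We say that $(\alpha,R)$ *covers* the current world if $m_0\in\mathcal K$ and $\Sigma_0\mathcal K\subseteq\mathcal K$. This holds automatically when $\alpha_0>0$, or when the means of the positive-weight worlds span $\mathbb R^k$.

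### 3.2 The Exact Reduction in Adaptation Labels

For a $k\times k$ matrix $\Gamma\succeq0$, set

$$K_j(\Gamma)=\Gamma(I+\Sigma_j\Gamma)^{-1},\qquad F_j(\Gamma)=m_jm_j^\top+\Delta_jK_j(\Gamma)\Delta_j,\qquad F_\alpha=\sum_j\alpha_jF_j .$$

For $\Lambda\succeq0$, let $\Gamma(\Lambda,\alpha)$ be the least positive-semidefinite solution of

$$\Gamma=\Lambda+F_\alpha(\Gamma).\tag{2}$$

Iteration from zero converges to it (Appendix A). With $\Phi$ the standard normal CDF, put

$$\mathcal A(\Gamma)=\Phi\Big(\sqrt{2\,m_0^\top K_0(\Gamma)m_0}\Big).\tag{3}$$

For invertible $\Gamma$, we have $K_0(\Gamma)=(\Sigma_0+\Gamma^{-1})^{-1}$. Thus $\mathcal A(\Gamma)$ is the best AUROC available from the hidden coordinates $V^\top X$ after adding Gaussian noise of covariance $\Gamma^{-1}$.

**Theorem 1 (Exact value of history and rules).** *If $(\alpha,R)$ covers the current world, then*

$$\lim_{d\to\infty}\mathcal A_d(R)=\lim_{t\to\infty}\mathcal A\big(\Gamma(tP_R,\alpha)\big).$$

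Write $\alpha=\alpha^{\rm H}+\alpha^{\rm C}$, where $\alpha^{\rm H}$ keeps the historical weights and $\alpha^{\rm C}$ keeps only $\alpha_0$. Let $\Gamma_{\rm H}=\Gamma(0,\alpha^{\rm H})$.

**Theorem 2 (Memory plateau).** *Suppose $(\alpha^{\rm H},\{0\})$ covers the current world. Then*

$$\lim_{d\to\infty}\mathcal A_{d,b}=\begin{cases}\mathcal A\big(\Gamma(\Gamma_{\rm H},\alpha^{\rm C})\big),& b/d\to\infty\ \text{ and }\ b/d^2\to0,\\[3pt] \mathcal A\big(\Gamma(0,\alpha)\big),& b/d^2\to\infty.\end{cases}$$

*The first value is approached by storing $k$ rounded vectors. The second is approached by storing rounded first and second moments.*

For example, $d^{1.99}$ bits of history give the same limiting AUROC as $d\log d$ bits, however those bits are chosen.

### 3.3 The Two-World Separation

The family of Anonymous (2027) has $k=2$ and $V=[w,u]$. Its historical worlds are indexed by $j=\pm1$:

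$$m_j=\begin{pmatrix}j\\1\end{pmatrix},\qquad \Sigma_j=\begin{pmatrix}1&j\\j&2\end{pmatrix},\qquad m_0=\begin{pmatrix}0\\1\end{pmatrix},\qquad\Sigma_0=I.\tag{4}$$

The past rules reveal exactly $w$. Let the two worlds share $T$ observations equally, with $T/d\to\tau>0$. Let $n$ count current labels, with $n/d\to\nu$. For $\Lambda=0$, Equation 2 has the solution $\operatorname{diag}(p,q)$, where

$$p=\tau\Big[1+\frac{q(1+p)}{(1+p)(1+q)+q}\Big],\qquad q=\nu+\tau\Big[2-\frac{1+q}{(1+p)(1+q)+q}\Big].\tag{5}$$

Write $q(\tau,\nu)$ for its second entry.

**Corollary 1 (Exact label requirements).** *Fix a target $a\in(1/2,\Phi(\sqrt2))$ and define $\gamma>0$ by $a=\Phi(\sqrt{2\gamma/(1+\gamma)})$. The least number of current labels giving value at least $a$, divided by $d$, has the following limits.*

| Retained information | Limit |
|---|---|
| Exact rules only | $\gamma$ |
| History in $b$ bits, $d\ll b\ll d^2$ | $[\gamma-q(\tau,0)]_+$ |
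| All of history | $\Big[\gamma-2\tau+\dfrac{\tau(1+\gamma)}{(1+p_*)(1+\gamma)+\gamma}\Big]_+$ |
| Exact rules and all of history | $[\gamma-2\tau]_+$ |

*Here $p_*$ is the positive root of $(1+\gamma)p^2+(1+2\gamma)(1-\tau)p=\tau(1+3\gamma)$. Whenever the second limit is positive, the third is strictly smaller.*

When the rules are available, the value is also exact in every finite dimension.

**Proposition 1 (Finite dimension).** *Consider Equation 4 with $d\ge3$.*

*(a) With the rules, $T$ historical observations and $n$ current labels, the value is*

$$\mathbb E\,\Phi\bigg(\frac{\sqrt2\,(\kappa+g)}{\sqrt{(\kappa+g)^2+\chi^2_{d-2}}}\bigg),\qquad \kappa^2=n+\sum_{i=1}^T\xi_i^2,\tag{6}$$

*where $\xi_i\sim\mathcal N(1,1)$, $g\sim\mathcal N(0,1)$ and $\chi^2_{d-2}$ are independent.*

*(b) For $d=1024$, this value is below $0.75$ if $n+2T\le299$ and above $0.75$ if $n+2T\ge308$.*

*(c) For $d=1024$, the signed average of $308$ balanced historical observations gives a linear score with expected AUROC above $0.75$ for every $(u,w)$. It uses no rules, world indices or current labels.*

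The case $T=0$ of (a) is Lemma 3 of Anonymous (2027), and the average in (c) is that paper's direction estimator. Proposition 1 follows by elementary extensions of that analysis. Theorems 1 and 2 require different arguments.

## 4 METHODOLOGY

One recursion attains every limit in Section 3.2. Only its inputs change.

### 4.1 Learning Coordinates from Moments

A sequence of random matrices $B\in\mathbb R^{d\times k}$ has *quality* $\Gamma$ if

$$V^\top B\to\Gamma,\qquad B^\top B\to\Gamma+\Gamma^2\qquad\text{in probability}.$$

Discard worlds of weight zero. For each remaining world, form $\bar z_j=d^{-1}\sum z_i$ and $S_j=d^{-1}\sum z_iz_i^\top$ over its observations.

Let $B^\circ$ be a starting matrix of quality $\Lambda$; the choice $B^\circ=0$ is allowed. Set

$$\Gamma_0=0,\qquad \Gamma_{\ell+1}=\Lambda+F_\alpha(\Gamma_\ell),\qquad L_{j\ell}=(I+\Sigma_j\Gamma_\ell)^{-1}\Delta_j .$$

From $B_0=0$ and $E_{j,-1}=0$, iterate

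$$\begin{aligned}E_{j\ell}&=\bar z_jm_j^\top+\big(S_jB_\ell-E_{j,\ell-1}-\bar z_jm_j^\top\Gamma_\ell\big)L_{j\ell},\\ B_{\ell+1}&=B^\circ+\sum_j\big(E_{j\ell}-\alpha_jB_\ell L_{j\ell}\big).\end{aligned}\tag{7}$$

### 4.2 Detection and Storage

Given $B$ of quality $\Gamma$, use the score

$$f(x)=x^\top B(I+\Sigma_0\Gamma)^{-1}m_0.\tag{8}$$

Use a constant score if $m_0^\top K_0(\Gamma)m_0=0$.

With unrestricted memory, run Equation 7 on all worlds together. With subquadratic memory, run it on history and store the output. Then run it on the current sample, taking the stored matrix as $B^\circ$.

### 4.3 Coordinate Guarantee

**Proposition 2 (Quality of the iterates).** *Let $V$ be any sequence of deterministic or random frames. Suppose $B^\circ$ has quality $\Lambda$ and is independent of the observations given $V$. For each fixed $\ell$, $B_\ell$ has quality $\Gamma_\ell$. The corresponding score in Equation 8 has expected AUROC tending to $\mathcal A(\Gamma_\ell)$.*

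Appendix B proves this guarantee. Appendix C shows that these coordinates account for all predictive information in the data. Appendix D shows that a subquadratic memory can hold only $o(d)$ further information about $V$.

## 5 NUMERICAL CONSEQUENCES

**Labels for AUROC 0.75.** Here $\gamma\approx0.2944$. Table 1 evaluates Corollary 1. History alone reaches the target without current labels once $\tau$ exceeds approximately $0.2215$. The earlier guarantee used $T/d=20$.

Table 1: **Limiting current labels per dimension.** Entries are rounded values of the formulas.

| $\tau$ | Rules only | Subquadratic memory | All history | Rules and history |
|---|---|---|---|---|
| 0.05 | 0.294 | 0.240 | 0.233 | 0.194 |
| 0.10 | 0.294 | 0.177 | 0.169 | 0.094 |
| 0.20 | 0.294 | 0.033 | 0.031 | 0 |

**Quadratic memory can account for almost the whole saving.** The middle columns are close in this family, but they need not be in general. Take $k=1$ and $m_0=\Sigma_0=1$. Use one historical world with mean $m\ne0$, variance $v\in(0,1)$ and weight $\tau<1$. Then $\Gamma_{\rm H}\le\tau m^2/(1-\tau)$. By Theorem 2, the subquadratic and unrestricted label requirements per dimension are

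$$[\gamma-\Gamma_{\rm H}]_+\qquad\text{and}\qquad\Big[\gamma-\tau m^2-\frac{\tau(1-v)^2\gamma}{1+v\gamma}\Big]_+ .$$

As $m,v\to0$, these tend to $\gamma$ and $(1-\tau)\gamma$. For $\tau$ near one, second moments save almost all labels, while every subquadratic memory saves almost none.

## 6 CONCLUSION

One matrix equation determines how much finite history helps adaptation in Gaussian worlds with a shared hidden space. Learned coordinates are optimal throughout $d\ll b\ll d^2$, and second moments recover the remaining benefit. The general results are asymptotic and assume fixed $k$, known world parameters and known world indices. We do not determine the values when $b$ is proportional to $d$ or to $d^2$.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all proofs. Apart from textbook facts, they use one external result: the concentration inequality stated in Appendix D. No experiments or simulations are reported.

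## A THE FIXED-POINT EQUATION AND ITS PROPERTIES

Constants $C$ never depend on $d$ and may change between lines. Information is measured in nats. Write $Q(\Gamma)=\Gamma(I+\Gamma)^{-1}$. Direct multiplication gives

$$K_j(\Gamma)=\Sigma_j^{-1}-\Sigma_j^{-1}(\Gamma+\Sigma_j^{-1})^{-1}\Sigma_j^{-1}=Q(I+\Delta_jQ)^{-1},\qquad Q=Q(\Gamma).\tag{9}$$

Matrix inversion is decreasing and convex in the semidefinite order. Hence $K_j$ and $F_\alpha$ are monotone and concave on $\{\Gamma\succeq0\}$. They are also bounded and Lipschitz there.

The iterates of Equation 2 from zero therefore increase to its least solution. This solution is monotone in $\Lambda$ and $\alpha$. The use of monotonicity and concavity is familiar from modified Riccati equations (Sinopoli et al., 2004).

**Lemma 1 (Stability).** *Let $\mathcal T=\Lambda+F_\alpha$ and $\mathcal T'=\Lambda'+F_{\alpha'}$ have fixed points $\Gamma,\Gamma'\succeq0$. Suppose that $\sup_{X\succeq0}\|\mathcal T(X)-\mathcal T'(X)\|_{\rm op}\le\delta$ and $\mathcal T^\ell(0)\succeq\eta I$, with $\eta>0$. Then*

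$$\Gamma\succeq(1-C\delta/\eta)\Gamma',$$

*where $C$ depends only on $\ell$ and the Lipschitz constant of $F_\alpha$.*

*Proof.* The Lipschitz property gives $\|\mathcal T^\ell(\Gamma')-\Gamma'\|_{\rm op}\le C\delta$. Let $c$ be the largest number in $[0,1]$ with $\Gamma\succeq c\Gamma'$. Since $\mathcal T^\ell$ is monotone and concave,

$$\Gamma=\mathcal T^\ell(\Gamma)\succeq c\,\mathcal T^\ell(\Gamma')+(1-c)\mathcal T^\ell(0)\succeq c\Gamma'+\big[(1-c)\eta-C\delta\big]I.$$

If the bracket were positive, then $c<1$ and $c$ could be increased. Thus $1-c\le C\delta/\eta$. □

In particular, the solution is unique when $\mathcal T(0)\succ0$. Applying the lemma in both directions shows that it is then locally Lipschitz in $(\Lambda,\alpha)$.

**Lemma 2 (Removing a small perturbation).** *As $\varepsilon\downarrow0$, the following hold.*

*(a) Under the assumption of Theorem 1, $\mathcal A(\Gamma(\varepsilon I+tP_R,\alpha))\to\mathcal A(\Gamma(tP_R,\alpha))$ uniformly over $t\ge1$.*

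*(b) Under the assumption of Theorem 2, $\mathcal A(\Gamma(\Gamma(\varepsilon I,\alpha^{\rm H}),\alpha^{\rm C}))\to\mathcal A(\Gamma(\Gamma_{\rm H},\alpha^{\rm C}))$.*

*Proof.* The relevant covariances are symmetric and preserve $\mathcal K$. All iterates are therefore block diagonal for $\mathcal K\oplus\mathcal K^\perp$. By coverage, $\mathcal A$ depends only on the $\mathcal K$ block. Restrict to that block; the case $\mathcal K=\{0\}$ is trivial.

Let $\Gamma=\Gamma(P_R,\alpha)$. By Equation 2, its range contains $R$ and each $m_j$ with $\alpha_j>0$. For these $j$, it also contains

$$\operatorname{range}(\Delta_jK_j(\Gamma)\Delta_j)=\Delta_j\operatorname{range}(\Gamma).$$

The range is thus all of $\mathcal K$. Some finite iterate from zero consequently dominates $\eta I$ with $\eta>0$. By monotonicity, the same $\ell$ and $\eta$ work for every $t\ge1$.

Lemma 1 now gives, uniformly in $t\ge1$,

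$$(1-C\varepsilon)\,\Gamma(\varepsilon I+tP_R,\alpha)\preceq\Gamma(tP_R,\alpha)\preceq\Gamma(\varepsilon I+tP_R,\alpha).$$

Concavity gives $K_0(cX)\succeq cK_0(X)$ for $c\in[0,1]$, and $K_0\preceq\Sigma_0^{-1}$. This proves (a).

The same argument with $(\alpha^{\rm H},\{0\})$ gives $\Gamma(\varepsilon I,\alpha^{\rm H})\to\Gamma_{\rm H}\succ0$ on $\mathcal K$. Continuity of the solution in $\Lambda\succ0$ proves (b). □

## B PROOF OF THE COORDINATE GUARANTEE

### B.1 What a coordinate matrix predicts

For $Q=Q(\Gamma)$, define

$$\psi_j(\Gamma)=\tfrac12\Big\{\operatorname{tr}\big[(I-Q)(m_jm_j^\top+\Delta_j)\big]+\log\det(I+Q\Delta_j)-\log\det\Sigma_j\Big\}.\tag{10}$$

As a function of $Q$, this is continuous on the compact set $0\preceq Q\preceq I$ and vanishes at $Q=I$.

**Lemma 3 (Readout and prediction).** *Let $B$ have quality $\Gamma$. Put $M=B(I+\Gamma)^{-1}$, replaced by zero if its operator norm exceeds one.*

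*(a) The score in Equation 8 has expected AUROC tending to $\mathcal A(\Gamma)$.*

*(b) The optimal AUROC between $\mathsf P_{0,M}$ and its reflection through zero tends to $\mathcal A(\Gamma)$ in probability.*

*(c) For every world $j$, $\mathbb E\,\mathrm{KL}(\mathsf P_{j,V}\|\mathsf P_{j,M})\to\psi_j(\Gamma)$.*

*Proof.* For (a), let $c=(I+\Sigma_0\Gamma)^{-1}m_0$. Under $\mathsf P_{0,V}$, the score has limiting mean $c^\top\Gamma m_0=m_0^\top K_0(\Gamma)m_0$. Its limiting variance $c^\top(\Gamma+\Gamma\Sigma_0\Gamma)c$ is the same number. The AUROC of a linear score is $\Phi(\sqrt2\,\text{mean}/\text{standard deviation})$, which proves (a).

Since $Q\prec I$, both $V^\top M$ and $M^\top M$ tend to $Q$. By the Neyman–Pearson lemma, the optimum in (b) is $\Phi(\sqrt{2s})$, where

$$s=m_0^\top M^\top M(I+\Delta_0M^\top M)^{-1}m_0.$$

Equation 9 proves (b).

The divergence in (c) is a bounded continuous function of $(V^\top M,M^\top M)$. It suffices to evaluate it when both equal $Q$. Drop the index $j$. Then

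$$(I+M\Delta M^\top)^{-1}=I-M\Delta(I+Q\Delta)^{-1}M^\top .$$

In twice the Gaussian divergence, the trace term minus $d$ is $\operatorname{tr}[\Delta(I-Q)]$. Since $M^\top(V-M)=0$, the mean term is $m^\top(I-Q)m$. The determinant term is $\log\det(I+Q\Delta)-\log\det\Sigma$. □

### B.2 Analysis of the recursion

*Proof of Proposition 2.* We construct orthonormal bases in which the noise matrix acts by simple shifts, and then evaluate Equation 7 in those bases. The claim is trivial if all weights vanish.

**Matrix form.** Condition on $V$ and rotate so that it consists of the first $k$ coordinate vectors. Stack the rows $z_i^\top/\sqrt d$ into $Z=[H,A]$, where $H$ has $k$ columns. Then $A$ has independent $\mathcal N(0,1/d)$ entries and is independent of $(H,B^\circ)$.

Let $\Pi_j$ project onto the rows of world $j$. Let $\mathbf 1_j$ be their indicator divided by $\sqrt d$, and put $H_j=\Pi_jH-\mathbf 1_jm_j^\top$. The law of large numbers gives

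$$\|\mathbf 1_j\|^2\to\alpha_j,\qquad H_j^\top\mathbf 1_j\to0,\qquad H_j^\top H_j\to\alpha_j\Sigma_j.\tag{11}$$

In Equation 7 we have $E_{j\ell}=Z^\top\Pi_jG_\ell$, where $G_{-1}=0$ and

$$\begin{aligned}G_\ell&=\sum_j\Big[\mathbf 1_jm_j^\top+\big(\Pi_j(ZB_\ell-G_{\ell-1})-\mathbf 1_jm_j^\top\Gamma_\ell\big)L_{j\ell}\Big],\\ B_{\ell+1}&=B^\circ+Z^\top G_\ell-B_\ell\sum_j\alpha_jL_{j\ell}.\end{aligned}\tag{12}$$

Write $\approx$ for equality up to $o_P(1)$ in Frobenius norm. Such errors remain negligible over finitely many steps, because $\|Z\|_{\rm op}=O_P(1)$.

Let $X^\circ$ and $X_\ell$ be the last $d-k$ rows of $B^\circ$ and $B_\ell$. The top block of $B^\circ$ and the matrix $X^{\circ\top}X^\circ$ both tend to $\Lambda$.

**Orthonormal bases indexed by a forest.** We use two kinds of roots.

- *Left roots* $\rho$ index an orthonormal basis $(a_\rho)$ of the span of all $\mathbf 1_j$ and all columns of the $H_j$. Choose each basis vector to be supported on one world.
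- *Right roots* $\rho$ index $k$ orthonormal vectors $x_\rho$ whose span contains the columns of $X^\circ$. Set $a_\rho=0$ for these roots.

Each node $\mu$ has one child $\mu j$ for each world. Up to any fixed depth, we construct orthonormal $(x_\mu)$ and, apart from the right roots, orthonormal $(a_\mu)$. The vector $a_{\mu j}$ will be supported on world $j$, and

$$\begin{gathered}Ax_\mu\approx a_\mu+\sum_j\sqrt{\alpha_j}\,a_{\mu j},\qquad A^\top a_{\mu j}\approx x_{\mu j}+\sqrt{\alpha_j}\,x_\mu,\\ A^\top a_\rho\approx x_\rho\quad\text{for left roots }\rho.\end{gathered}\tag{13}$$

Process the right roots first, and then the other nodes in order of depth. At each stage, condition on $(H,B^\circ)$ and on the products with $A$ or $A^\top$ already revealed. Each query is determined by this information. The block of $A$ between the orthogonal complements of the past left and right queries therefore remains an independent Gaussian matrix.

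If $\mu$ is not a right root, first reveal $A^\top a_\mu$. Its coordinate along an earlier $x_\lambda$ is $a_\mu^\top Ax_\lambda$. By induction, this tends to $\sqrt{\alpha_j}$ if $\mu=\lambda j$, and to zero otherwise. The remaining component is $\mathcal N(0,I/d)$ on a space of dimension $d-O(1)$. Its norm tends to one, and we normalize it to define $x_\mu$.

Next reveal $Ax_\mu$. Its coordinate along a queried $a_\lambda$ is $x_\mu^\top A^\top a_\lambda$, which tends to one if $\lambda=\mu$ and to zero otherwise. The remaining component is $\mathcal N(0,I/d)$ on the complement of the left queries. Its coordinates along the finitely many other existing $a$'s tend to zero. Its part supported on world $j$ and orthogonal to all existing $a$'s has norm tending to $\sqrt{\alpha_j}$. Normalize that part to define $a_{\mu j}$. This proves Equation 13.

**Induction over iterations.** Define linear isometries by $\mathcal Ja_\mu=x_\mu$, for $\mu$ not a right root, and by $\mathcal C_jx_\mu=a_{\mu j}$. The ranges of the $\mathcal C_j$ are orthogonal to each other and to the left roots.

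We claim that, up to $o_P(1)$, the columns of $X_\ell$ lie in the span of the $x_\mu$ of bounded depth, and

$$V^\top B_\ell\approx\Gamma_\ell,\qquad X_\ell^\top X_\ell\approx\Gamma_\ell,\qquad AX_\ell\approx G_{\ell-1}+\sum_j\sqrt{\alpha_j}\,\mathcal C_jX_\ell.\tag{14}$$

This is trivial for $\ell=0$. Assume it at step $\ell$, and abbreviate $\Gamma=\Gamma_\ell$ and $L_j=L_{j\ell}$. Equation 12 gives

$$G_\ell\approx\sum_j\big[\mathbf 1_jm_j^\top+H_j\Gamma L_j+\sqrt{\alpha_j}\,\mathcal C_jX_\ell L_j\big].$$

By Equation 11 and orthogonality,

$$G_\ell^\top G_\ell\approx\sum_j\alpha_j\big[m_jm_j^\top+L_j^\top(\Gamma\Sigma_j\Gamma+\Gamma)L_j\big]=F_\alpha(\Gamma),$$

$$V^\top B_{\ell+1}\approx\Lambda+\sum_j\alpha_j\big[m_jm_j^\top+(\Sigma_j-I)\Gamma L_j\big]=\Gamma_{\ell+1}.$$

Equation 13 gives $A^\top G_\ell\approx\mathcal JG_\ell+\sum_j\alpha_jX_\ell L_j$. The last sum cancels in Equation 12, leaving

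$$X_{\ell+1}\approx X^\circ+\mathcal JG_\ell .$$

These two terms are orthogonal, so $X_{\ell+1}^\top X_{\ell+1}\approx\Lambda+F_\alpha(\Gamma)=\Gamma_{\ell+1}$. The first relation of Equation 13 gives the last relation of Equation 14 at step $\ell+1$.

Thus $B_\ell$ has quality $\Gamma_\ell$. Lemma 3(a) gives its AUROC. □

### B.3 Attaining the values in Theorems 1 and 2

Proposition 2 holds along every sequence of frames, so its guarantee is uniform in $V$.

**Rules and full history.** With $\Xi$ a standard Gaussian $d\times k$ matrix, the learner can form $B^\circ=(tV+\sqrt{t/d}\,\Xi)P_R$. This matrix has quality $tP_R$. Apply Proposition 2, and let $\ell\to\infty$ and then $t\to\infty$.

**Memory $b\gg d$.** Run $\ell$ steps on history from $B^\circ=0$. With probability tending to one, the output lies in a Frobenius ball of fixed radius. This ball has an $\eta$-net of size $(C/\eta)^{kd}$. Hence $b$ bits store the output with error $o_P(1)$, preserving its quality.

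Use the stored matrix to start $\ell'$ steps on the current sample. Letting $\ell\to\infty$ and then $\ell'\to\infty$ gives $\mathcal A(\Gamma(\Gamma_{\rm H},\alpha^{\rm C}))$.

**Memory $b\gg d^2$.** The same covering bound stores every $\bar z_j$ and $S_j$ with error $o_P(1)$, in Euclidean and operator norm respectively. This changes each fixed iterate of Equation 7 by $o_P(1)$. The unrestricted guarantee therefore still holds.

## C PROOF OF OPTIMALITY OVER ALL LEARNERS

In Appendices C and D, $V$ is uniformly distributed over frames. A learner's worst-case AUROC is at most its average under this prior. When bounding that average, we may fix the learner's randomness.

We repeatedly use one identity. Suppose $X$ is independent of $\mathcal G$ given $V$, and $\mathsf Q$ is a law determined by $\mathcal G$. Then

$$\mathbb E\,\mathrm{KL}(\mathsf P_{X|V}\|\mathsf Q)=I(V;X\mid\mathcal G)+\mathbb E\,\mathrm{KL}(\mathsf P_{X|\mathcal G}\|\mathsf Q).\tag{15}$$

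We also let $\ell$ grow sufficiently slowly with $d$ in Proposition 2. This produces a matrix of quality exactly $\Gamma(\Lambda,\alpha)$.

### C.1 Auxiliary observations

A *probe* along a unit vector $e\in\mathbb R^k$ is an extra world with mean $e$ and covariance $I$. Probes of weight $s$ on a subspace $R$ consist of $\lfloor sd\rfloor$ observations along each vector of an orthonormal basis of $R$. They add $sP_R$ to $F_\alpha$.

If no subspace is named, $R=\mathbb R^k$. A sufficient statistic is then

$$Y_s=\sqrt s\,V+\Xi/\sqrt d,$$

where we write $s$ for $\lfloor sd\rfloor/d$.

**Lemma 4 (A frame in Gaussian noise).** *Let $U$ be a uniform $r\times k$ frame, $L$ a fixed $k\times k$ matrix, and $\Xi$ an independent standard Gaussian matrix. Then*

$$0\le\frac r2\log\det\Big(I+\frac{L^\top L}{r}\Big)-I(U;UL+\Xi)\le\frac{k(k+1)\|L\|_{\rm op}^2}{2r}.$$

The rank-one limit appears in Luneau et al. (2020).

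*Proof.* Let $G$ have independent $\mathcal N(0,1/r)$ entries, and realize $U$ through its polar decomposition $G=U(G^\top G)^{1/2}$. Put $Y=UL+\Xi$ and $Y'=GL+\Xi$.

The rows of $Y'$ are independent with law $\mathcal N(0,I+L^\top L/r)$, and $\mathbb EY^\top Y=\mathbb EY'^\top Y'$. Writing $h$ for differential entropy, the difference in the lemma is therefore

$$h(Y')-h(Y)=\mathrm{KL}(\mathsf P_Y\|\mathsf P_{Y'}).$$

By convexity, this is at most

$$\tfrac12\mathbb E\|(U-G)L\|_F^2\le\tfrac12\|L\|_{\rm op}^2\,\mathbb E\|G^\top G-I\|_F^2=\frac{k(k+1)\|L\|_{\rm op}^2}{2r}.\qquad\square$$

**Lemma 5 (Strong probes replace exact knowledge).** *Let $Y$ be probes of weight $t\ge1$ on $R$, and let $D$ be a further sample with bounded weights. For large $d$,*

$$I(VP_R;D\mid Y)\le Cd/t,$$

*where $C$ does not depend on $t$.*

*Proof.* Let $U$ be the image under $V$ of the chosen basis of $R$. Let $\widehat U$ be a nearest frame to the matrix of probe averages. Its error is at most twice the error of that matrix, so $\mathbb E\|U-\widehat U\|_F^2\le C/t$.

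There is an orthogonal $O$ with $OU=\widehat U$ and $\|O-I\|_{\rm op}\le2^k\|U-\widehat U\|_F$. To construct it, align the columns one at a time by plane rotations that fix the columns already aligned. Each step at most doubles the distance from $I$ and adds $\|U-\widehat U\|_F$.

This map sends a uniform completion $V$ of $U$ to a uniform completion of $\widehat U$. The covariances in Equation 1 have eigenvalues in a fixed compact subset of $(0,\infty)$. Hence $\mathrm{KL}(\mathsf P_{j,V}\|\mathsf P_{j,OV})\le C\|V-OV\|_F^2$. Additivity and convexity now give

$$\mathrm{KL}(\mathsf P_{D|U}\,\|\,\mathsf P_{D|U=\widehat U})\le Cd\,\|U-\widehat U\|_F^2 .$$

Apply Equation 15 with $U$ in place of $V$ and $\mathcal G=Y$. □

### C.2 Accounting for all information

Call side information $\mathcal S$ *tight at* $\Lambda\succ0$ if it determines a matrix of quality $\Lambda$ and

$$I(V;\mathcal S)\le\tfrac d2\log\det(I+\Lambda)+o(d).$$

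Probes of weight $\varepsilon$ are tight at $\varepsilon I$: use the matrix $\sqrt\varepsilon\,Y_\varepsilon$ and Lemma 4. All further samples below are independent of $\mathcal S$ given $V$.

**Proposition 3 (Mutual information).** *Let $\mathcal S$ be tight at $\Lambda$, and let $D$ have weights $\alpha$. Then $I(V;\mathcal S,D)/d\to\mathcal I(\alpha):=\Psi(\alpha,\Gamma(\Lambda,\alpha))$, where*

$$\Psi(\alpha,\Gamma)=\sum_j\alpha_j\psi_j(\Gamma)+\tfrac12\log\det(I+\Gamma)+\tfrac12\operatorname{tr}\big[(\Lambda-\Gamma)(I+\Gamma)^{-1}\big].$$

*Moreover, $\partial\mathcal I/\partial\alpha_j=\psi_j(\Gamma(\Lambda,\alpha))$. The worlds may include probes.*

*Proof.* We first differentiate $\mathcal I$. We then bound every increment of information and show that the bounds leave no slack.

**The derivative.** Put $N=(I+\Gamma)^{-1}$ and drop the index $j$. Equation 10 becomes

$$2\psi=\operatorname{tr}[N(mm^\top+\Delta)]+\log\det(\Sigma^{-1}+\Gamma)-\log\det(I+\Gamma).$$

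Let $\Theta=I-\Sigma^{-1}$. Two applications of the resolvent identity give

$$(\Sigma^{-1}+\Gamma)^{-1}-N=N\big[\Theta+\Theta(\Sigma^{-1}+\Gamma)^{-1}\Theta\big]N.$$

Equation 9 gives $\Delta-\Theta-\Theta(\Sigma^{-1}+\Gamma)^{-1}\Theta=\Delta K(\Gamma)\Delta$. Consequently,

$$2\nabla\psi_j=-NF_j(\Gamma)N,\qquad 2\nabla_\Gamma\Psi=N\big[\Gamma-\Lambda-F_\alpha(\Gamma)\big]N.$$

The last gradient vanishes at the fixed point. That point is locally Lipschitz in $\alpha$, so the derivative formula follows.

**Increments.** Let $I_d(\mathbf n)$ be the mutual information with sample counts $\mathbf n$. Take $\mathbf n\le\mathbf n'$ coordinatewise, with limiting weights $\alpha\le\alpha'$.

By Proposition 2, $\mathcal S$ and the smaller sample determine a matrix of quality $\Gamma(\Lambda,\alpha)$. Let $M$ be as in Lemma 3. In Equation 15, predict the additional observations by the product of the laws $\mathsf P_{j,M}$. This gives

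$$\limsup_d\frac{I_d(\mathbf n')-I_d(\mathbf n)}d\le\sum_j(\alpha_j'-\alpha_j)\,\psi_j(\Gamma(\Lambda,\alpha)).$$

Apply this bound to each piece of a finite partition of the segment from $\mathbf n$ to $\mathbf n'$, rounding counts down. Refining the partition turns the sum into an integral:

$$\limsup_d\frac{I_d(\mathbf n')-I_d(\mathbf n)}d\le\mathcal I(\alpha')-\mathcal I(\alpha).\tag{16}$$

**The two endpoints.** Since $\mathcal I(0)=\frac12\log\det(I+\Lambda)$, tightness and Equation 16 give $\limsup_d I_d(\mathbf n)/d\le\mathcal I(\alpha)$.

For the reverse bound, obtain $\mathbf n'$ by adding probes of weight $s$. Lemma 4 gives

$$\liminf_d I_d(\mathbf n')/d\ge\tfrac k2\log(1+s).$$

As $s\to\infty$, the new fixed point is $\Gamma'=sI+O(1)$. The probes contribute $\frac s2\operatorname{tr}(I+\Gamma')^{-1}$ to $\Psi$. Thus

$$\begin{aligned}\mathcal I(\alpha')&=\sum_j\alpha_j\psi_j(\Gamma')+\tfrac12\log\det(I+\Gamma')+\tfrac12\operatorname{tr}\big[(\Lambda+sI-\Gamma')(I+\Gamma')^{-1}\big]\\&=\tfrac k2\log(1+s)+o(1).\end{aligned}$$

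Letting $s\to\infty$ in Equation 16 gives $\liminf_d I_d(\mathbf n)/d\ge\mathcal I(\alpha)$. □

### C.3 From information to AUROC

**Proposition 4 (Optimal ranking).** *Let $\mathcal S$ be tight at $\Lambda$, and let $D$ have weights $\alpha$. Assume that $R=\{0\}$ or that $\mathcal S$ consists of probes. Every score determined by $(\mathcal S,D,VP_R)$ satisfies*

$$\limsup_d\mathbb E\,\mathrm{AUC}_V(\widehat f)\le\lim_{t\to\infty}\mathcal A\big(\Gamma(\Lambda+tP_R,\alpha)\big).$$

*Proof.* Also give the learner probes $Y$ of weight $t$ on $R$. Put

$$\mathcal G=(\mathcal S,D,Y,VP_R),\qquad\Gamma=\Gamma(\Lambda+tP_R,\alpha),\qquad\delta=t^{-1/2}.$$

Write $o_t(1)$ for quantities that are independent of $d$ and vanish as $t\to\infty$.

Let $D'$ consist of $\lfloor\delta d/2\rfloor$ further pairs of signed current observations. Increasing $\alpha_0$ by at most $\delta$ changes the fixed point to some $\Gamma'$ with

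$$(1-C\delta)\Gamma'\preceq\Gamma\preceq\Gamma',$$

by Lemma 1. Here $C$ is independent of $t$. It follows that $\|Q(\Gamma')-Q(\Gamma)\|_{\rm op}\le C\delta$. Proposition 3 and the uniform continuity of Equation 10 in $Q$ give

$$\lim_d\tfrac1dI(V;D'\mid\mathcal S,D,Y)=\delta\,[\psi_0(\Gamma)+o_t(1)].$$

Conditioning further on $VP_R$ lowers this information by

$$I(VP_R;D'\mid\mathcal S,D,Y)\le I(VP_R;\mathcal S,D,D'\mid Y)\le Cd/t.$$

The last step is Lemma 5 if $\mathcal S$ consists of probes, and is trivial if $R=\{0\}$.

The pairs in $D'$ are independent given $V$. Their joint information is therefore at most the sum of their separate informations. Since $1/(\delta t)\to0$, one pair $(z_1,z_2)$ satisfies

$$\liminf_d I(V;z_1,z_2\mid\mathcal G)\ge2\psi_0(\Gamma)-o_t(1).$$

The data $\mathcal G$ determine a matrix of quality $\Gamma$. For the associated $M$, Lemma 3(c) and Equation 15 yield

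$$\limsup_d\mathbb E\,\mathrm{KL}\big(\mathsf P_{z_1,z_2|\mathcal G}\,\big\|\,\mathsf P_{0,M}^{\otimes2}\big)\le o_t(1).$$

Expected AUROC is the probability that $\widehat f$ ranks $z_1$ above $-z_2$, with ties counted as one half. By Pinsker's inequality, replacing the conditional law of the pair by $\mathsf P_{0,M}^{\otimes2}$ changes this probability by at most $o_t(1)$ in the limit. Under that law, Lemma 3(b) bounds the limit for every score by $\mathcal A(\Gamma)$. Let $t\to\infty$. □

*Proof of Theorem 1.* Give the learner probes of weight $\varepsilon$, and apply Proposition 4 with $\Lambda=\varepsilon I$. Let $\varepsilon\downarrow0$ using Lemma 2(a). The resulting upper bound matches Appendix B.3. □

## D PROOF OF THE MEMORY PLATEAU

Given history, the posterior of $V$ can have a nontrivial shape around its mean. Outside a small subspace, that shape has a uniformly random orientation. We show that $o(d^2)$ bits cannot describe the orientation well enough to use it.

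We need the following concentration inequality (Meckes, 2019, Theorem 5.17). If $O$ is uniform on $\mathrm{SO}(r)$ and $\varphi$ is $L$-Lipschitz in Frobenius norm, then

$$\Pr\{\varphi(O)\ge\mathbb E\varphi(O)+x\}\le e^{-(r-2)x^2/(24L^2)}.$$

For $m$ such functions and $r\ge3$, a union bound and integration give

$$\mathbb E\max_{i\le m}\big[\varphi_i(O)-\mathbb E\varphi_i(O)\big]\le CL\sqrt{(1+\log m)/r}.\tag{17}$$

**Proposition 5 (Information in a subquadratic memory).** *Let $D$ consist of the historical sample and probes of weight $\varepsilon>0$. Put $\Gamma=\Gamma(\varepsilon I,\alpha^{\rm H})$. If $W=W(D)$ takes at most $e^{o(d^2)}$ values, then*

$$I(V;W)\le\tfrac d2\log\det(I+\Gamma)+o(d).$$

*Proof.* Write $Q=Q(\Gamma)$. Let $M=M(D)$ be given by Proposition 2 and Lemma 3, starting from $\sqrt\varepsilon\,Y_\varepsilon$. Then $V^\top M$ and $M^\top M$ tend to $Q$.

An orthogonal $O$ acts on $D$ by rotating each observation. The joint law of $(V,D)$ is invariant under this action. The posterior is therefore equivariant, and $M(OD)=OM(D)$ by construction.

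Fix $\delta\in(0,1/4)$. Let $\mathcal E=\mathcal E(D)$ be spanned by the columns of $M$ and the eigenvectors of $\mathbb E[VV^\top\mid D]$ with eigenvalue above $k/(\delta d)$. This matrix has trace $k$. For large $d$, we thus have

$$\dim\mathcal E\le2\delta d,\qquad P_{\mathcal E^\perp}\mathbb E[VV^\top\mid D]P_{\mathcal E^\perp}\preceq\frac{k}{\delta d}I,\qquad\mathcal E(OD)=O\mathcal E(D).\tag{18}$$

Put $Q_{\mathcal E}=V^\top P_{\mathcal E}V$.

**The subspace captures little more than the coordinates.** We claim that

$$\lim_{\delta\downarrow0}\limsup_d\mathbb E\|Q_{\mathcal E}-Q\|_{\rm op}=0.\tag{19}$$

Expanding $(P_{\mathcal E}V-M)^\top(P_{\mathcal E}V-M)\succeq0$ gives

$$Q_{\mathcal E}\succeq V^\top M+M^\top V-M^\top M.$$

The right side is bounded and tends to $Q$. It therefore suffices to bound $\mathbb E\operatorname{tr}Q_{\mathcal E}$ from above.

For fresh probes of weight $\sigma\le1$, Proposition 3 and Lemma 1 give

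$$\lim_d\tfrac1dI(V;Y_\sigma\mid D)=\tfrac\sigma2\operatorname{tr}(I-Q)+O(\sigma^2).$$

In Equation 15, predict $Y_\sigma$ by independent centered Gaussian coordinates, with variance $1/(\delta d)$ in $\mathcal E$ and $1/d$ in $\mathcal E^\perp$. This gives

$$\tfrac1dI(V;Y_\sigma\mid D)\le\tfrac\sigma2\,\mathbb E\operatorname{tr}(I-Q_{\mathcal E})+\tfrac12\sigma\delta k+\delta k\log(1/\delta).$$

Comparing the two displays with $\sigma=\sqrt\delta$ yields

$$\limsup_d\mathbb E\operatorname{tr}Q_{\mathcal E}\le\operatorname{tr}Q+O\big(\sqrt\delta\log(1/\delta)\big).$$

This proves Equation 19.

**Each memory value defines a Lipschitz function.** We use the regularity of Gaussian-smoothed log densities, as in Polyanskiy & Wu (2016). Fix $s\ge1$ and take fresh probes $Y_s$. For each value $\omega$ of positive probability, let $p_\omega$ be the density of $Y_s$ given $W=\omega$. For a frame $v$, define

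$$g_\omega(v)=\tfrac1d\,\mathbb E_\Xi\log p_\omega\big(\sqrt s\,v+\Xi/\sqrt d\big).$$

Since $\|V\|_F^2=k$,

$$\log p_\omega(y)=\text{const}-\tfrac d2\|y\|_F^2+\log\mathbb E\big[e^{d\sqrt s\langle y,V\rangle}\mid W=\omega\big].$$

The quadratic term has the same expectation for every frame $v$. The last term is $d\sqrt{sk}$-Lipschitz in $y$. Hence $g_\omega$ is $s\sqrt k$-Lipschitz on frames.

For a fixed orthogonal $O$, let $\varphi_\omega(O;D)=\mathbb E[g_\omega(OV)\mid D]$. Then

$$-\tfrac1dh(Y_s\mid W)=\mathbb E\,g_W(V)\le\mathbb E\max_\omega\varphi_\omega(I;D).\tag{20}$$

**Randomizing the remaining orientation.** Given $D$, draw $O$ uniformly from the rotations that fix $\mathcal E$ pointwise, independently of $V$. Then $OD$ has the same law as $D$.

To verify this, note that $D$ is a mixture of samples $\Omega x$, with $x$ fixed and $\Omega$ uniform on $\mathrm O(d)$. For such a sample, $O$ can be written as $\Omega O_0\Omega^\top$, with $O_0$ an independent uniform rotation fixing $\mathcal E(x)$. Thus $O\Omega x=\Omega O_0x$, which has the law of $\Omega x$.

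Equivariance of the posterior gives $\varphi_\omega(I;OD)=\varphi_\omega(O;D)$. We may therefore replace $I$ by $O$ on the right of Equation 20.

For two rotations $O,O'$ fixing $\mathcal E$, Equation 18 gives

$$|\varphi_\omega(O;D)-\varphi_\omega(O';D)|\le s\sqrt k\;\mathbb E\big[\|(O-O')V\|_F^2\mid D\big]^{1/2}\le\frac{sk}{\sqrt{\delta d}}\,\|O-O'\|_F.$$

Let $r=\dim\mathcal E^\perp\ge(1-2\delta)d$, and let $m$ be the number of memory values. Applying Equation 17 conditionally on $D$ yields

$$-\tfrac1dh(Y_s\mid W)\le\mathbb E\max_\omega\mathbb E_O\,\varphi_\omega(O;D)+Csk\sqrt{\frac{1+\log m}{\delta d^2}}.\tag{21}$$

The last term tends to zero. This is the only place where the memory bound is used.

**Entropy after randomization.** Put $\widetilde Y=\sqrt s\,OV+\Xi/\sqrt d$. Conditional on $(D,V)$, Gibbs' inequality bounds the expectation of $\log p_\omega(\widetilde Y)$ by minus the entropy of $\widetilde Y$. This bound is the same for every $\omega$. Equation 21 therefore implies

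$$h(Y_s\mid W)\ge h(\widetilde Y\mid D,V)-o(d).$$

Given $(D,V)$, we have $OV=P_{\mathcal E}V+U(I-Q_{\mathcal E})^{1/2}$ in distribution, with $U$ a uniform frame in $\mathcal E^\perp$. Let $h_0=h(\Xi/\sqrt d)$. Lemma 4 gives

$$h(\widetilde Y\mid D,V)\ge h_0+\mathbb E\Big[\tfrac r2\log\det\Big(I+\tfrac{sd}{r}(I-Q_{\mathcal E})\Big)\Big]-O(1).$$

It also gives $h(Y_s)\le h_0+\frac{dk}2\log(1+s)$.

Subtract these bounds. Let $d\to\infty$, and then let $\delta\downarrow0$ using Equation 19. We obtain

$$\limsup_d\tfrac1dI(W;Y_s)\le\tfrac k2\log(1+s)-\tfrac12\log\det\big(I+s(I-Q)\big)\le\tfrac12\log\det(I+\Gamma).$$

The last step uses $I+s(I-Q)\succeq(1+s)(I-Q)$.

**Removing the smoothing.** The chain rule and data processing give

$$I(V;W)\le I(W;Y_s)+I(V;D\mid Y_s).$$

By Lemma 5 with $R=\mathbb R^k$, the last term is at most $Cd/s$. Let $s\to\infty$. □

*Proof of Theorem 2.* Appendix B.3 gives both lower bounds on the value. The upper bound for $b\gg d^2$ follows from Theorem 1.

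Now let $b=o(d^2)$ and fix any encoder. Add probes of weight $\varepsilon$ to the history, and put $\Lambda=\Gamma(\varepsilon I,\alpha^{\rm H})$. The enlarged history determines a matrix of quality $\Lambda$. Rounding it to accuracy $1/d$ within a fixed ball takes $O(d\log d)$ bits and preserves its quality.

Let $\mathcal S$ contain this rounded matrix together with the encoder's output. It takes $e^{o(d^2)}$ values, so Proposition 5 shows that it is tight at $\Lambda$. Apply Proposition 4 to $\mathcal S$ and the current sample, with $R=\{0\}$. This gives

$$\limsup_d\mathcal A_{d,b}\le\mathcal A\big(\Gamma(\Lambda,\alpha^{\rm C})\big).$$

Let $\varepsilon\downarrow0$ using Lemma 2(b). □

## E PROOFS FOR THE TWO-WORLD FAMILY

### E.1 The limiting label requirements

*Proof of Corollary 1.* The historical means span $\mathbb R^2$, so history covers the current world. Also $\Sigma_j^{-1}m_j=(j,0)^\top$, so the rule space is the first coordinate axis.

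For $\Gamma=\operatorname{diag}(p,q)$, put $c=(1+p)(1+q)+q$. Then

$$K_j(\Gamma)=\frac1c\begin{pmatrix}p(1+2q)&-jpq\\-jpq&q(1+p)\end{pmatrix},\qquad \Delta_jK_j(\Gamma)\Delta_j=\frac1c\begin{pmatrix}q(1+p)&jq\\jq&p+q+pq\end{pmatrix}.$$

Averaging over $j=\pm1$ cancels the off-diagonal entries, and the average of $m_jm_j^\top$ is $I$. The current world adds $\operatorname{diag}(0,\nu)$. This gives Equation 5, whose nonnegative solution is unique by Lemma 1.

Here $\mathcal A(\Gamma)=\Phi(\sqrt{2q/(1+q)})$, so the target corresponds to $q=\gamma$. The four protocols have the following second entries.

- With all history, the entry is $q(\tau,\nu)$.
- With subquadratic memory, it is $q(\tau,0)+\nu$, because $F_0$ is constant.
- With rules and history, $t$ is added to the equation for $p$. Then $p\to\infty$, and the entry tends to $\nu+2\tau$.
- With rules only and $\nu>0$, the entry is $\nu$.

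The bracket in the equation for $q$ equals

$$2-\frac1{p+2-1/(1+q)},$$

which is strictly increasing in $p$ and $q$. Monotonicity of the fixed point thus gives

$$q(\tau,\nu')>q(\tau,\nu)+\nu'-\nu\qquad(\nu'>\nu).\tag{22}$$

All four limiting values are therefore continuous and strictly increasing in $\nu$. Each finite-dimensional value is nondecreasing in $n$. The normalized label requirement thus converges to the $\nu$ at which the entry equals $\gamma$, or to zero if the entry is already at least $\gamma$ at $\nu=0$.

Setting $q=\gamma$ in Equation 5 gives the quadratic for $p_*$ and the third limit. Equation 22 gives the strict comparison. □

### E.2 Finite dimension

*Proof of Proposition 1.* **The exact value.** For a signed observation $z$ from world $j=\pm1$, let $\xi=jw^\top z$. Gaussian conditioning in Equation 4 gives

$$\xi\sim\mathcal N(1,1),\qquad P_{w^\perp}z\mid\xi\sim\mathcal N(\xi u,I_{w^\perp}).$$

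A current observation has the same projected law with $\xi=1$, and its $w$ coordinate carries no information about $u$. Given $w$ and all the $\xi_i$, the likelihood is proportional to $e^{\kappa S^\top u}$, where

$$S=\kappa^{-1}\sum_i\xi_iP_{w^\perp}z_i\sim\mathcal N(\kappa u,I_{w^\perp}).$$

The case without any observations is trivial.

We now follow the argument of Anonymous (2027, Lemma 3). Put the uniform prior on the unit sphere of $w^\perp$, and let $\mathcal M(v)=\mathbb Ee^{v^\top u}$. This function is radial and strictly increasing in $\|v\|$.

For a test pair with projected difference $x$, the posterior odds of its two possible orderings are $\mathcal M(\kappa S+x)/\mathcal M(\kappa S-x)$. They exceed one exactly when $S^\top x>0$. The linear score with slope $S$ therefore maximizes prior-average AUROC. Its expected AUROC equals Equation 6 for every $(u,w)$, so it is minimax. This proves (a).

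**The necessary budget.** Let $c$ be the cosine between $S$ and $u$. Given $\kappa$, the variable $(\kappa+g)^2$ has the law of $\chi^2_{1+2P}$ with $P\sim\mathrm{Poisson}(\kappa^2/2)$. Given $P$, the variable $c^2$ is beta distributed with mean $(1+2P)/(d-1+2P)$.

This mean is concave in $P$, and $\mathbb E[2P]=n+2T$. The function $x\mapsto\Phi(\sqrt{2x})$ is increasing and concave. Jensen's inequality gives

$$\mathbb E\,\Phi(\sqrt2c)\le\mathbb E\,\Phi\big(\sqrt{2c^2}\big)\le\Phi\bigg(\sqrt{\frac{2(1+n+2T)}{d-1+n+2T}}\bigg).$$

For $d=1024$ and $n+2T\le299$, the right side is at most $\Phi(\sqrt{600/1322})<\Phi(0.674)<0.75$.

**The sufficient budgets.** Let $\theta(x)=x/\sqrt{1+x^2}$ and $G(x)=\Phi(\sqrt2\,\theta(x))$. We have $|\theta'|\le1$ and $|\theta''|<0.86$. The normal density is below $0.4$, and its derivative is below $0.242$ in absolute value. Hence $|G''|<1$, and Taylor's theorem gives

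$$\mathbb EG(X)\ge G(\mathbb EX)-\tfrac12\operatorname{Var}X.\tag{23}$$

For (b), discard observations until $n+2T=308$. The value is $\mathbb EG(X)$ with $X=(\kappa+g)/\sqrt{\chi^2_{1022}}$. Since $\kappa$ is 1-Lipschitz in the $\xi_i$, the Gaussian Poincaré inequality gives $(\mathbb E\kappa)^2\ge308-1$. Using $\mathbb E(\chi_r^2)^{-1/2}\ge r^{-1/2}$ and $\mathbb E(\chi_r^2)^{-1}=1/(r-2)$, we obtain

$$\mathbb EX\ge\sqrt{307/1022},\qquad\mathbb EX^2=309/1020.$$

For (c), the balanced signed average has law $\mathcal N(u,(I+uu^\top)/308)$. Its expected AUROC is $\mathbb EG(X)$ with $X=(\sqrt{308}+\sqrt2g)/\sqrt{\chi^2_{1023}}$. Here

$$\mathbb EX\ge\sqrt{308/1023},\qquad\mathbb EX^2=310/1021.$$

In both cases, $\operatorname{Var}X<0.0026$ and

$$G(\mathbb EX)\ge\Phi\big(\sqrt{614/1329}\big)>\Phi(0.6797)>0.7516.$$

Equation 23 gives expected AUROC above $0.7503$. □
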